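\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\title{\LARGE \bf
The Sharp Speed Limit of the Frozen-Time Hautus Test\\ for Incremental Input/Output-to-State Stability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This work determines how fast the linearization of a system may change before the Hautus test, applied at frozen times, ceases to guarantee detectability.
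Suppose that trajectory differences of a discrete-time nonlinear or time-varying system follow matrix pairs $(A_t,C_t)$ which have Hautus margin at least $\delta\in(0,1]$, satisfy $\|A_t\|\le M$ with $M\ge1$, and change by at most $\eps$ per step.
If $\eps<\delta^2/(2M)$, the system is shown to be time-discounted incrementally input/output-to-state stable (i-IOSS), with explicit bounds independent of the dimension.
For every $M>1$, this is the optimal dimension-independent limit as $\delta\to0$.
For bounded continuous-time linear systems, the corresponding limit is exactly $\delta^2/2$.
For fixed $M>1$, it drops to the order $\delta^4$ if the speed is only bounded on average, and gain-scheduled observers can already fail at the speed $\exp(-c/\delta^2)$.
The proofs rest on a necessary and sufficient test for exponential i-IOSS of systems on metric spaces with a Lipschitz growth bound.
\end{abstract}

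\section{INTRODUCTION}
\label{sec:intro}

Robust nonlinear state estimation largely rests on incremental input/output-to-state stability (i-IOSS) as its notion of detectability.
The property goes back to~\cite{SW97}.
Kn\"ufer and M\"uller~\cite{KM20} formulate a time-discounted version for non-additive disturbances and show that it coincides with detectability for linear time-invariant systems, with bounds expressed through a stabilizing output injection.
By now, i-IOSS has a converse Lyapunov theorem~\cite{ART21} and is known to suffice for robustly stable full information estimation~\cite{KM23}.
Verifying it remains difficult and usually means searching for a Lyapunov function~\cite{SMKZM23} or decomposing the system into parts known to be i-IOSS~\cite{GSM26}.
In the linear time-invariant case, the Hautus test~\cite{Hau70} settles the matter, and its margin $\delta$ is the distance to the nearest undetectable system, cf.~\cite{Eis84}.

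The customary way to apply such a test to a nonlinear or time-varying system is to freeze its linearization~\cite{RS00}.
This is justified for sufficiently slow variations, see~\cite{Des70,KKT89,ZW91} for stability and for the dual problem of stabilization.
In the classical argument, one designs a gain for each frozen system and proves that the scheduled loop is stable.
The admissible speed then depends on the conditioning of the design, which can be exponentially poor even if $\delta$ is only polynomially small, cf.~\cite{TP21}.
Criteria that avoid freezing need Gramians or dichotomies of the time-varying system~\cite{AM81,TSSH20}, or derivatives and averages of its coefficients~\cite{Ber26}.
We are not aware of a result that determines which speed the margin itself can tolerate.

In this work, we answer that question.
Section~\ref{sec:window} characterizes exponentially time-discounted i-IOSS by a test on finite windows, for systems on metric spaces whose trajectory differences grow at most by a factor $M\ge1$ per step.
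Section~\ref{sec:frozen} contains the main result.
If trajectory differences follow matrix pairs with margin at least $\delta\le1$, then every speed below $\delta^2/(2M)$ guarantees i-IOSS.
The matrices may move arbitrarily far, and no bound depends on the dimension.
For nonlinear systems, the test is applied to mean values of the Jacobians.
Section~\ref{sec:sharp} shows by linear examples of growing dimension that, for $M>1$ and $\delta\to0$, the constant $1/2$ cannot be increased.
For bounded linear systems in continuous time, we obtain the exact limit $\delta^2/2$.
If the speed is only bounded on average, as for switched systems, the discrete-time limit for fixed $M>1$ has the different order $\delta^4$.
Finally, Section~\ref{sec:observer} addresses observers.
Optimization-based estimators and, for bounded linear systems, the Kalman filter are stable up to the speed limit.
In contrast, there are systems for which every scheduled gain fails at the speed $\exp(-c/\delta^2)$.
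Hence, the classical argument cannot yield any limit that is polynomial in $\delta$.

\section{SETUP}
\label{sec:setup}

We use the system class of~\cite{KM20} and additionally admit a dependence on time, i.e.,
\begin{align}
x(t+1)&=f(t,x(t),u(t),w(t)),\label{eq:sys}\\
y(t)&=h(t,x(t),u(t),v(t)).\label{eq:out}
\end{align}
The state $x\in\X$, the input $u$, the disturbances $w$ and $v$, and the output $y$ lie in metric spaces with metrics $|\cdot,\cdot|$.
Solutions may start at any time $t_0\in\mathbb{N}$.
A $\mathcal{K}$-function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero.
Fix $\rho_w,\rho_v,\rho_u,\rho_y\in\mathcal{K}$.
For two solutions $\{x,u,w,v,y\}$ and $\{\chi,\upsilon,\omega,\nu,\zeta\}$, let $p(t):=|x(t),\chi(t)|$ and
\begin{align*}
d(t):=\max\{&\rho_w(|w(t),\omega(t)|),\ \rho_v(|v(t),\nu(t)|),\\
&\rho_u(|u(t),\upsilon(t)|),\ \rho_y(|y(t),\zeta(t)|)\}.
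\end{align*}
Throughout, we suppose that there is $M\ge1$ such that any two solutions obey the growth bound
\begin{align}
p(t+1)\le M p(t)+d(t).\label{eq:growth}
\end{align}

\begin{defn}[Exponential i-IOSS]
\label{defn:iioss}
System~\eqref{eq:sys}-\eqref{eq:out} is exponentially i-IOSS with rate $\lambda\in(0,1)$ and gain $\Gamma\ge1$ if
\begin{align}
p(t)\le\Gamma\max\Big\{\lambda^{t-t_0}p(t_0),\max_{1\le\tau\le t-t_0}\lambda^\tau d(t-\tau)\Big\}
\label{eq:iioss}
\end{align}
holds for any two solutions and all $t\ge t_0$.
\end{defn}

This is the time-discounted i-IOSS estimate of~\cite[Definition~2]{KM20} with the comparison functions $\Gamma\lambda^t r$ and $\Gamma\lambda^t\rho_i(r)$, $i\in\{w,v,u,y\}$.
As these are summable in $t$, the sum-based estimate of~\cite{KM20} follows as well.

In Euclidean spaces, $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_k$ the unit vectors, and $(A;C)$ vertical stacking.

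\begin{defn}[Hautus Margin]
For $F=(A;C)$ and $z\in\mathbb{C}$, let $\sigma(F,z)$ be the smallest singular value of $(zI-A;C)$.
The margin of $F$ is $\inf_{|z|\ge1}\sigma(F,z)$.
\end{defn}

Note that $\sigma$ is Lipschitz with constant one in each argument.
Our discrete-time examples are linear systems
\begin{align}
x(t+1)=A_tx(t)+w(t),\qquad y(t)=C_tx(t),
\label{eq:lin}
\end{align}
for which we take $\rho_w(r)=\rho_y(r)=2r$.
They satisfy~\eqref{eq:growth} if $\|A_t\|\le M$.
A solution with $w\equiv0$ and $y\equiv0$ is called \emph{hidden}.
A hidden solution that does not converge to zero excludes every form of i-IOSS.

\section{A WINDOW TEST FOR i-IOSS}
\label{sec:window}

The Hautus test excludes unobservable modes one at a time.
The following definition transfers this idea to systems without linear structure.
For a pair of solutions and a given $\eta>0$, we call a time interval \emph{quiet} if $d(t)\le\eta p(t)$ holds on it.

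\begin{defn}[Window Test]
\label{defn:window}
Let $L\ge1$ be an integer, $\eta>0$, $\lambda\in(0,1)$, and $R:=M+\eta$.
The system passes the window test with $(L,\eta,\lambda)$ if, for any two solutions, any quiet interval $[s,s+3L)$, and any $r\in[\lambda,R]$, the sums
\begin{align*}
m_i:=\sum_{t=s+iL}^{s+(i+1)L-1}r^{-2t}p(t)^2,\qquad i=0,1,2,
\end{align*}
satisfy
\begin{align}
m_1\le\tfrac14\max\{m_0,m_2\}.\label{eq:window}
\end{align}
\end{defn}

A pure mode, i.e., $p(t)=r^t$ and $d\equiv0$, gives $m_0=m_1=m_2$ and fails the test.
On the other hand, \eqref{eq:window} does not require any decrease within the window, since $m_1$ may be bounded by the \emph{future} term $m_2$.
Windows can thus be much shorter than the transients of the system.

\begin{thm}[Characterization of Exponential i-IOSS]
\label{thm:window}
Suppose~\eqref{eq:growth} holds.
If the system passes the window test with $(L,\eta,\lambda)$, it is exponentially i-IOSS with rate $\lambda$ and gain $\Gamma=\Gamma_0R/(\lambda\eta)$, where
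\begin{align}
\Gamma_0:=\exp(2L^2\Lambda^2+4L\Lambda),\qquad\Lambda:=\ln(R/\lambda).
\label{eq:gamma0}
\end{align}
Conversely, if it is exponentially i-IOSS with a rate $\lambda_0<\lambda<1$, it passes the test with $(L,\eta,\lambda)$ for some $L$ and $\eta$.
\end{thm}

\begin{proof}
We first show that each quiet interval $[t_1,t_1+T)$ satisfies
\begin{align}
p(t_1+T)\le\Gamma_0\lambda^Tp(t_1).\label{eq:quiet}
\end{align}
Relabel time such that $t_1=0$.
By~\eqref{eq:growth}, $p(t+1)\le Rp(t)$ for $0\le t<T$, which settles the case $T<L$.
Otherwise, let $J:=\lfloor T/L\rfloor$, $\kappa:=1/(4L^2)$, and
\begin{align*}
r_t&:=\max\big\{\lambda,\ R\exp(-\kappa\max\{(J-2)L-t,0\})\big\},\\
c_t&:=\prod_{i=0}^{t-1}r_i^{-1},\qquad
\mu_j:=\sum_{t=jL}^{(j+1)L-1}c_t^2p(t)^2
\end{align*}
for $0\le j<J$.
The sequence $\ln r_t$ has increments in $[0,\kappa]$.
For $t\ge(J-2)L$, we have $r_t=R$, so that $c_tp(t)$ is non-increasing from there up to time $T$.

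Let $j$ be the smallest index that maximizes $\mu_j$ and suppose $j\ge1$.
Then $\mu_j>0$, and $j\le J-2$ because of $\mu_{J-1}\le\mu_{J-2}$.
Put $s:=jL$ and $r:=r_s$.
For $-L\le k<2L$, the number $\ln(c_sr^{-k}/c_{s+k})$ is the sum of the terms $|\ln r_i-\ln r_s|$ over the steps $i$ between $s$ and $s+k$.
It hence lies between $0$ and $\kappa k(k-1)/2\le1/2$, i.e.,
\begin{align*}
c_{s+k}^2\le c_s^2r^{-2k}\le e\,c_{s+k}^2.
\end{align*}
Applying~\eqref{eq:window} on $[s-L,s+2L)$ yields the contradiction
\begin{align*}
\mu_j\le\tfrac e4\max\{\mu_{j-1},\mu_{j+1}\}<\mu_j.
\end{align*}
Consequently, $j=0$ and
\begin{align*}
Lc_T^2p(T)^2\le\mu_{J-1}\le\mu_0\le Le^{2L\Lambda}p(0)^2.
\end{align*}
Since $T<(J+1)L$, we furthermore have
\begin{align*}
\sum_{t=0}^{T-1}\ln\frac{r_t}{\lambda}
&\le3L\Lambda+\sum_{i\ge1}\max\{\Lambda-\kappa i,0\}\\
&\le3L\Lambda+2L^2\Lambda^2.
\end{align*}
The last two estimates give~\eqref{eq:quiet}.

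Now consider arbitrary $t\ge t_0$.
If $[t_0,t)$ is quiet, \eqref{eq:quiet} implies~\eqref{eq:iioss}.
Otherwise, let $t-\tau$ be the last time in $[t_0,t)$ with $d>\eta p$.
Then $p(t-\tau+1)\le(R/\eta)d(t-\tau)$ by~\eqref{eq:growth}, and~\eqref{eq:quiet} on the remaining interval gives $p(t)\le\Gamma\lambda^\tau d(t-\tau)$.

For the converse, let $\Gamma$ be the given gain.
Choose $L$ with $\Gamma\lambda_0^L\le\lambda^L/2$ and $\eta\le1$ with $\Gamma\eta(M+1)^L\le\lambda^L/2$.
On a quiet interval $[t,t+L)$, all values of $d$ are at most $\eta R^Lp(t)$.
Hence, \eqref{eq:iioss} gives $p(t+L)\le\lambda^Lp(t)/2$, and $m_1\le m_0/4$ follows for all $r\ge\lambda$.
\end{proof}

\begin{rem}
The reduction to intervals on which the state dominates the output is the idea of stability modulo outputs from~\cite{KSW01}, see~\cite{CMW26} for its exponential linear version.
Scanning over exponential weights is familiar from the dichotomy spectrum~\cite{SS78}, and the slowly bent weight $c_t$ is modeled on Carleman estimates.
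\end{rem}

\section{FROZEN-TIME HAUTUS TEST}
\label{sec:frozen}

From now on, let $\X\subseteq\R^n$ carry the Euclidean metric and write $\Delta(t):=x(t)-\chi(t)$.

\begin{ass}
\label{ass:frozen}
There are $\ell\ge0$ and $\delta\in(0,1]$ such that, for any two solutions, there exist matrices $F_t=(A_t;C_t)$ with margin at least $\delta$ that satisfy
\begin{align}
\|(\Delta(t+1);0)-F_t\Delta(t)\|\le\ell\|\Delta(t)\|+d(t).
\label{eq:secant}
\end{align}
\end{ass}

The matrices may depend on the two solutions and need not be known online.
The constant $\ell$ leaves room for a small part of the dynamics that varies arbitrarily fast.
For the linear system~\eqref{eq:lin}, inequality~\eqref{eq:secant} holds with $\ell=0$.

\begin{thm}[Speed Limit]
\label{thm:main}
Suppose~\eqref{eq:growth} and Assumption~\ref{ass:frozen} hold with $\|F_{t+1}-F_t\|\le\eps$ for all $t$.
If
\begin{align}
\gamma:=\delta-\ell-\sqrt{2M\eps}>0,\label{eq:limit}
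\end{align}
then system~\eqref{eq:sys}-\eqref{eq:out} is exponentially i-IOSS with
\begin{align}
\lambda=1-\gamma/5,\qquad\Gamma=\exp\big(200\bar M^2/\gamma^2\big),
\label{eq:constants}
\end{align}
where $\bar M:=M\ln(2M)$.
For $\ell=0$, condition~\eqref{eq:limit} reads $\eps<\delta^2/(2M)$.
\end{thm}

The constant in~\eqref{eq:limit} stems from the uncertainty principle.
To apply the frozen test, a signal must be localized in time, which perturbs its frequency.
The next lemma balances both errors with Gaussian wave packets, a device from microlocal analysis~\cite{CF78}.
We write $\|\cdot\|_2$ for the norm of square-summable sequences.

\begin{lem}
\label{lem:packet}
Let $r>0$ and let $F_t$, $t\in\Z$, satisfy $\|F_{t+1}-F_t\|\le\eps$ and $\sigma(F_t,z)\ge\delta_r$ for all $|z|=r$.
Define $(H\xi)(t):=(r\xi(t+1);0)-F_t\xi(t)$.
Then
\begin{align}
\|H\xi\|_2\ge\big(\delta_r-\sqrt{2r\eps}\big)\|\xi\|_2
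\label{eq:packet}
\end{align}
holds for all finitely supported sequences $\xi$.
\end{lem}

\begin{proof}
For $b>0$, let $\varphi$ be the centered normal density with variance $b^2$ and $P(\theta):=\sum_{j\in\Z}\varphi(\theta+2\pi j)$.
Define
\begin{align*}
g(k):=\frac1{\sqrt{2\pi}}\int_{-\pi}^{\pi}\sqrt{P(\theta)}\,e^{-ik\theta}\,\mathrm{d}\theta.
\end{align*}
Parseval's identity gives $\|g\|_2=1$ as well as
\begin{align*}
\sum_k|g(k+1)-g(k)|^2&=\int_\R|e^{i\theta}-1|^2\varphi(\theta)\,\mathrm{d}\theta\le b^2,\\
\sum_kk^2|g(k)|^2&=\int_{-\pi}^{\pi}\frac{P'^2}{4P}\le\int_\R\frac{\varphi'^2}{4\varphi}=\frac1{4b^2},
\end{align*}
where the last inequality is the Cauchy-Schwarz inequality for the sum defining $P'$.

Let $H_s$ be the operator $H$ with all matrices frozen at $F_s$, and let $\xi_s(t):=g(t-s)\xi(t)$.
In the frequency domain, $H_s$ is the multiplication by $(re^{i\theta}I-A_s;-C_s)$.
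Thus, $\|H_s\xi_s\|_2\ge\delta_r\|\xi_s\|_2$.
Moreover, $\sum_s\|\xi_s\|_2^2=\|\xi\|_2^2$ and
\begin{align*}
(H_s\xi_s)(t)&=g(t-s)(H\xi)(t)\\
&\quad+\big(g(t+1-s)-g(t-s)\big)(r\xi(t+1);0)\\
&\quad+g(t-s)(F_t-F_s)\xi(t).
\end{align*}
Taking the norm over $(s,t)\in\Z^2$ and using $\|F_t-F_s\|\le\eps|t-s|$, we arrive at
\begin{align*}
\delta_r\|\xi\|_2\le\|H\xi\|_2+\Big(rb+\frac{\eps}{2b}\Big)\|\xi\|_2.
\end{align*}
The infimum of the bracket over $b>0$ is $\sqrt{2r\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the window test with $\eta:=\gamma/5$, $\lambda:=1-\gamma/5$, and $L:=\lceil7M/\gamma\rceil$.
Consider two solutions and extend $F_t$ constantly to the past.
Relabel time such that the quiet window is $[0,3L)$, and let $r\in[\lambda,R]$.
Lemma~\ref{lem:packet} applies with $\delta_r=\delta-\gamma/5$.
Due to $\sqrt{2M\eps}\le1\le M$, we have $\sqrt{2r\eps}\le\sqrt{2M\eps}+\eta/2$.
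Hence,
\begin{align}
\|H\xi\|_2\ge(\ell+\eta+\gamma/2)\|\xi\|_2.\label{eq:lower}
\end{align}
Define the cutoff
\begin{align*}
\psi(t):=\min\Big\{1,\frac{t+1}L,\frac{3L-1-t}L\Big\}
\end{align*}
and $\xi(t):=\psi(t)r^{-t}\Delta(t)$ on $[0,3L)$, and set both to zero elsewhere.
The increment $\psi(t)-\psi(t-1)$ equals $1/L$ on the first third of the window and $-1/L$ on the last third, and it vanishes otherwise.
From
\begin{align*}
(H\xi)(t)&=\psi(t)r^{-t}\big[(\Delta(t+1);0)-F_t\Delta(t)\big]\\
&\quad+\big(\psi(t+1)-\psi(t)\big)r^{-t}(\Delta(t+1);0),
\end{align*}
from~\eqref{eq:secant}, and from quietness, we obtain
\begin{align*}
\|H\xi\|_2\le(\ell+\eta)\|\xi\|_2+\frac RL\sqrt{m_0+m_2}.
\end{align*}
Together with~\eqref{eq:lower} and $R\le6M/5$, this gives
\begin{align*}
m_1\le\|\xi\|_2^2\le\frac{8R^2}{\gamma^2L^2}\max\{m_0,m_2\}\le\tfrac14\max\{m_0,m_2\}.
\end{align*}
Thus, Theorem~\ref{thm:window} applies.
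With $Y:=\bar M/\gamma>1/2$, we have $L\Lambda\le8Y$ and $\ln(R/(\lambda\eta))\le\ln(7.5M/\gamma)\le4Y$.
The logarithm of the gain is therefore at most $128Y^2+36Y\le200Y^2$.
\end{proof}

For smooth systems, Theorem~\ref{thm:main} leads to a condition that involves neither solutions nor a Lyapunov function.
In the following, $Sx$ collects the slow coordinates on which the Jacobian mainly depends.

\begin{cor}[Nonlinear Systems]
\label{cor:nonlinear}
Let $\X$ be convex and the outputs Euclidean.
Let $f$ and $h$ be time-invariant and continuously differentiable in $x$ with $\|\partial_xf\|\le M$, $M\ge1$.
Let $(f;h)$ have a modulus of continuity $\rho\in\mathcal K$ in each of $u$, $w$, and $v$.
Suppose there are a matrix $S$ and a matrix-valued map $\mathcal J$ on $S\X$ with Lipschitz constant $b$ such that
\begin{align*}
\|S(f(x,u,w)-x)\|\le a,\qquad\|\partial_x(f;h)-\mathcal J(Sx)\|\le\ell
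\end{align*}
hold everywhere.
If the mean value of $\mathcal J$ over every line segment in $S\X$ has margin at least $\delta$, where $\ell+\sqrt{2Mab}<\delta\le1$, then the system is exponentially i-IOSS.
\end{cor}

\begin{proof}
Choose $\rho_w=\rho_v=\rho_u=4\rho$, $\rho_y(r)=4r$, and
\begin{align*}
F_t:=\int_0^1\mathcal J\big(sSx(t)+(1-s)S\chi(t)\big)\,\mathrm{d}s.
\end{align*}
Integrating $\partial_x(f;h)$ along the segment from $\chi(t)$ to $x(t)$ gives~\eqref{eq:growth} and~\eqref{eq:secant}.
For each $s$, the argument of $\mathcal J$ moves by at most $a$ per step.
Hence, Theorem~\ref{thm:main} applies with $\eps=ab$.
\end{proof}

\begin{rem}
Mean values cannot be dispensed with in general.
For $x(t+1)=x(t)$ and $y=(\cos x;\sin x)$ on $\R$, all Jacobians have margin one and $a=0$, yet the states $0$ and $2\pi$ are indistinguishable.
If $Sx$ is part of the output and $\X$ is bounded, however, it suffices to test the values of $\mathcal J$.
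In this case, take $F_t=\mathcal J(Sx(t))$ and absorb the additional error, which is at most $b\operatorname{diam}(\X)\|y(t)-\zeta(t)\|$, into $\rho_y$.
\end{rem}

For switched systems, the matrices jump and their speed is only small on average, i.e., for some $\eps_0\ge0$ and all $t_1\le t_2$,
\begin{align}
\sum_{t=t_1}^{t_2-1}\|F_{t+1}-F_t\|\le\eps(t_2-t_1)+\eps_0.
\label{eq:average}
\end{align}

\begin{cor}[Average Speed]
\label{cor:average}
Suppose~\eqref{eq:growth}, Assumption~\ref{ass:frozen}, and~\eqref{eq:average} hold with $\ell\le\delta/4$ and $\eps\le10^{-5}\delta^4/\bar M^2$.
Then the system is exponentially i-IOSS.
\end{cor}

\begin{proof}
Let $\eta:=\delta/10$.
Cut a quiet interval of length $T$ into pieces $[t_i,t_{i+1})$, starting a new piece as soon as $\|F_t-F_{t_i}\|>\delta/4$.
By~\eqref{eq:average}, there are at most $1+4(\eps T+\eps_0)/\delta$ pieces.
On each of them, \eqref{eq:secant} holds with the constant matrix $F_{t_i}$ and with $\delta/2$ in place of $\ell$.
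The derivations of~\eqref{eq:window} and~\eqref{eq:quiet} only use the hypotheses within the interval considered.
Hence, with $\gamma=\delta/2$, each piece satisfies~\eqref{eq:quiet} for $\lambda=1-\delta/10$ and $\ln\Gamma_0\le800\bar M^2/\delta^2$.
Multiplying these estimates gives~\eqref{eq:quiet} on the whole interval, with the factor $\Gamma_0^{1+4\eps_0/\delta}$ and the rate
\begin{align*}
\lambda\Gamma_0^{4\eps/\delta}\le\exp(-0.1\delta+0.032\delta)<1.
\end{align*}
Estimate~\eqref{eq:iioss} follows as in the proof of Theorem~\ref{thm:window}.
\end{proof}

\section{LINEAR SYSTEMS AND SHARPNESS}
\label{sec:sharp}

This section shows that the constant in Theorem~\ref{thm:main} and the exponent in Corollary~\ref{cor:average} are optimal.
The examples are built from weighted shifts $Ae_k=a_ke_{k+1}$, with indices modulo $n$, and $C=\operatorname{diag}(c_k)$.
For $B:=zI-A$, we have $B^*B-BB^*=\operatorname{diag}(a_k^2-a_{k-1}^2)$.
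Therefore,
\begin{align}
\|(zI-A)\xi\|^2+\|C\xi\|^2\ge\sum_k(a_k^2-a_{k-1}^2+c_k^2)|\xi_k|^2
\label{eq:comm}
\end{align}
holds for all $z\in\mathbb C$ and $\xi\in\mathbb C^n$.
Increasing weights thus create a margin even where nothing is measured.
A hidden solution results if such a slope travels along with the state.

\begin{thm}[Optimality of the Speed Limit]
\label{thm:sharp}
Let $M>1$ and $\theta>1/2$.
For every sufficiently small $\delta>0$, there is a periodic system~\eqref{eq:lin}, of a dimension depending on $\delta$, with $\|A_t\|\le M$, with $\sigma(F_t,z)\ge\delta$ for all $z\in\mathbb C$, and with $\|F_{t+1}-F_t\|\le\theta\delta^2/M$ that has an exponentially growing hidden solution.
\end{thm}

\begin{proof}
Fix $\theta'\in(1/2,\theta)$ and let
\begin{align*}
\alpha:=\frac{\theta'\delta^2}M,\qquad K:=\lceil\alpha^{-2/3}\rceil,\qquad\beta:=\frac{2\sqrt{\alpha M}}K.
\end{align*}
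Then $K\alpha\to0$ and $\beta/\alpha\to0$ as $\delta\to0$.
For $-K\le k\le3K$, define
\begin{align*}
a_k:=M-\alpha|k-K|,\qquad c_k:=\beta\min\{|k|,K\}.
\end{align*}
The values at $-K$ and $3K$ agree, so both sequences extend with period $n:=4K$.
Let
\begin{align*}
A_te_k:=a_{k-t}e_{k+1},\qquad C_te_k:=c_{k-t}e_k.
\end{align*}
The columns of $F_{t+1}-F_t$ are orthogonal and have norm at most $\sqrt{\alpha^2+\beta^2}$, which is below $\theta\delta^2/M$ for small $\delta$.
The coefficients in~\eqref{eq:comm} are at least $2\alpha(M-2K\alpha)$ for $-K<k\le K$, and at least $\beta^2K^2-2\alpha M=2\alpha M$ for $K<k\le3K$.
Since $2\alpha M=2\theta'\delta^2$, all of them exceed $\delta^2$ for small $\delta$.
Finally, $c_0=0$ shows that $x(t)=a_0^te_t$ is hidden, and $a_0=M-K\alpha>1$ for small $\delta$.
\end{proof}

Note that the transition is abrupt.
Below the limit, all hidden solutions decay.
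Slightly above it, they can grow at almost the largest possible rate $M$.

\begin{rem}
The order $\delta^2$ already occurs for $n=2$ and one output.
Let $A$ be the rotation by $\phi\in(0,\pi/2)$ and $C_t=\phi(-\sin\phi t,\cos\phi t)$.
Then $(\cos\phi t;\sin\phi t)$ is hidden and the speed is at most $\phi^2$.
In a unitary eigenbasis of $A$, both entries of $C_t$ have modulus $\phi/\sqrt2$, and every $z$ has distance at least $\sin\phi$ from one of the eigenvalues.
As $|\xi_2|^2+(|\xi_1|-|\xi_2|)^2/2\ge\|\xi\|^2/4$, the margin is at least $(\sin\phi)/2$.
\end{rem}

In continuous time, the dependence on $M$ disappears and the limit is exact for every $\delta$.

\begin{thm}[Continuous Time]
\label{thm:cont}
Let $\delta,\eps>0$.
Consider finite-dimensional systems $\dot x=A(t)x+w$, $y=C(t)x$ for which $F(t)=(A(t);C(t))$ is bounded, is Lipschitz in $t$ with constant $\eps$, and satisfies $\sigma(F(t),z)\ge\delta$ for $\operatorname{Re}z\ge0$.

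(i) If $\eps<\delta^2/2$, then each such system admits $\Gamma,\kappa>0$ such that, for all solutions and all $t\ge t_0$,
\begin{align*}
\|x(t)\|\le\Gamma\max\Big\{&e^{-\kappa(t-t_0)}\|x(t_0)\|,\\
&\sup_{t_0\le s\le t}e^{-\kappa(t-s)}\big(\|w(s)\|+\|y(s)\|\big)\Big\}.
\end{align*}

(ii) If $\eps>\delta^2/2$, then some periodic system of this class has a hidden solution of constant norm one.
\end{thm}

\begin{proof}
(i) Sample at $t_k:=t_0+k\vartheta$ with a small step $\vartheta$.
Put $\Delta(k):=x(t_k)$ and $F_k:=(I+\vartheta A(t_k);\vartheta C(t_k))$, and let $d(k)$ be the supremum of $\|w\|+\|y\|$ over $[t_k,t_{k+1}]$.
By Gr\"onwall's inequality, \eqref{eq:growth} and~\eqref{eq:secant} hold with $M=1+O(\vartheta)$ and $\ell=O(\vartheta^2)$.
The speed of $F_k$ is at most $\vartheta^2\eps$.

For the margin, write $z=1+\vartheta z'$, so that $\sigma(F_k,z)=\vartheta\sigma(F(t_k),z')$.
If $|z'|\ge\|A(t_k)\|+\delta$, this is at least $\vartheta\delta$.
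Otherwise, $|z|\ge1$ implies $\operatorname{Re}z'\ge-\vartheta|z'|^2/2=-O(\vartheta)$.
Hence, the margin is at least $\vartheta\delta-O(\vartheta^2)$, and~\eqref{eq:limit} holds with $\gamma=\vartheta(\delta-\sqrt{2\eps})-O(\vartheta^2)$ for small $\vartheta$.
The proof of Theorem~\ref{thm:main} only uses these inequalities and gives the estimate at the sampling times, uniformly in $t_0$.
Gr\"onwall's inequality extends it to all times.

(ii) Choose $\alpha>\delta^2/2$ and $\beta>0$ with $\alpha^2+\beta^2<\eps^2$, and let $K:=2\sqrt\alpha/\beta$.
On the circle $\R/4K\Z$, define
\begin{align*}
a(s):=\alpha(K-|s-K|),\qquad c(s):=\beta\min\{|s|,K\}
\end{align*}
for $-K\le s\le3K$.
Let $\partial$ denote differentiation in $s$ and use $L^2$-norms on the circle.
For $B:=z+\partial-a$, we have $B^*B-BB^*=2a'$.
Since $2a'+c^2\ge2\alpha$, all smooth $\xi$ and all $z\in\mathbb C$ satisfy
\begin{align}
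\|((z+\partial)\xi;0)-G\xi\|\ge\delta'\|\xi\|
\label{eq:circle}
\end{align}
with $G\xi:=(a\xi;c\xi)$ and $\delta'=\sqrt{2\alpha}>\delta$.

Next, subtract from the vector $(a(s);c(s))$ its projection onto a small disk centered at the origin.
This does not increase its Lipschitz constant, and~\eqref{eq:circle} persists with some $\delta'>\delta$.
Now $a$ and $c$ vanish near $s=0$, so there is a smooth real function $\varphi$ with $\|\varphi\|=1$ and $G\varphi=0$.

It remains to pass to finite dimensions.
Let $\Pi_m$ be the orthogonal projection onto the space $\mathcal T_m$ of real trigonometric polynomials of degree at most $m$.
Let $\varphi_m:=\Pi_m\varphi/\|\Pi_m\varphi\|$ and let $(U_t\xi)(s):=\xi(s-t)$, acting componentwise on pairs.
Define
\begin{align*}
(G_1(t);G_2(t)):=U_tG(I-\varphi_m\varphi_m^*)U_{-t}.
\end{align*}
The operator $U_tGU_{-t}$ multiplies by $(a(s-t);c(s-t))$ and is thus Lipschitz in $t$ with a constant below $\eps$.
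The remaining rank-one term has norm $\|G\varphi_m\|$ and Lipschitz constant at most $\|\partial G\varphi_m\|+\|G\varphi_m\|\|\partial\varphi_m\|$.
Both tend to zero, because $\varphi_m\to\varphi$ in the Sobolev space $H^1$, on which $G$ is bounded.
For large $m$, the pair $(G_1;G_2)$ is therefore $\eps$-Lipschitz and satisfies~\eqref{eq:circle} in place of $G$ with some $\delta'>\delta$.
On the state space $\mathcal T_m$, set
\begin{align*}
A(t)&:=-\partial+\Pi_mG_1(t),\\
C(t)&:=\big(\Pi_{m'}(I-\Pi_m)G_1(t);\ \Pi_{m'}G_2(t)\big).
\end{align*}
Then $F(t)$ is periodic and $\eps$-Lipschitz.
Without the projections $\Pi_{m'}$, orthogonality and~\eqref{eq:circle} would give $\sigma(F(t),z)\ge\delta'$.
Their effect on $C(t)$ tends to zero in norm as $m'\to\infty$.
This holds uniformly in $t$, since $\mathcal T_m$ is finite-dimensional and $U_t$ commutes with all projections.
Thus, $\sigma(F(t),z)\ge\delta$ for large $m'$.
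Finally, $x(t)=U_t\varphi_m$ satisfies $\dot x=-\partial x$ and $G_1(t)x=G_2(t)x=0$, so it is hidden.
\end{proof}

For the average speed, a different mechanism is decisive.
A change of size $\delta$ suffices to hide a transient of size $\exp(c/\delta^2)$, which then takes of the order of $\delta^{-3}$ steps to decay.
We use the \emph{ramp} of order $m$ and slope $\delta$, given by $a_k=\sqrt{1+k\delta^2}$ and
\begin{align}
Ae_k=a_ke_{k+1}\ (k<m),\quad Ae_m=0,\quad C=a_me_m^\top.
\label{eq:ramp}
\end{align}
By~\eqref{eq:comm}, it satisfies $\sigma(F,z)\ge\delta$ for all $z\in\mathbb C$.

\begin{thm}[Optimality of the Average Speed]
\label{thm:average}
For every $M>1$, there is $c_M>0$ with the following property.
For all sufficiently small $\delta>0$, some periodic single-output system~\eqref{eq:lin} with $\|A_t\|\le M$ and margins at least $\delta$ satisfies~\eqref{eq:average} with $\eps\le c_M\delta^4$ and is not i-IOSS.
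\end{thm}

\begin{proof}
All constants below depend on $M$ only.
By rescaling $\delta$, it suffices to obtain margins of at least a constant times $\delta$.
Let $q:=M^{1/4}$ and
\begin{align*}
m:=\Big\lfloor\frac{q^2-1}{\delta^2}\Big\rfloor,\quad D:=\Big\lceil\frac{\ln(1/\delta)}{2\ln q}\Big\rceil,\quad j:=m+D+2.
\end{align*}
Let $A$ be the constant cyclic shift of order $n=j+N$ with
\begin{align*}
a_k:=\begin{cases}
\sqrt{1+k\delta^2}&\text{for }1\le k\le m,\\
M&\text{for }m<k<j,\\
1-\delta&\text{for }j<k<n,\\
\delta^2&\text{for }k\in\{j,n\}.
\end{cases}
\end{align*}
We have $a_1\cdots a_m\ge\exp(c/\delta^2)$ for some $c>0$.
With $N:=\lfloor c/(4\delta^3)\rfloor$ and $\delta$ small, the product of all weights is at least one.
The free solution from $x(0)=e_n$ is a multiple of $e_t$ at time $t$ and does not converge to zero.
It is hidden if we set $C_t:=\delta e_{j-1}^\top$ for $t\equiv j$ modulo $n$, and $C_t:=\delta e_j^\top$ otherwise.
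The variation per period is $2\sqrt2\delta$, so~\eqref{eq:average} holds with $\eps=O(\delta^4)$.

To bound the margins, delete the two weights $\delta^2$, which changes them by at most $\delta^2$.
Then $A$ splits into a block $A'$ on the first $j$ coordinates and a block of norm $1-\delta$, whose margin is at least $\delta$.
Let $|z|\ge1$ and $b:=(zI-A')\xi$ with $\|b\|\le1$, and let $|\xi_{j-1}|$ or $|\xi_j|$ be at most $1/\delta$.
We need to show $\|\xi\|=O(1/\delta)$.

If $|z|\ge q^3$, the Neumann series and $\|A'^k\|\le q^{k+3\min\{k,D+1\}}$ give $\|\xi\|=O(q^D)=O(\delta^{-1/2})$.
If $1\le|z|\le q^3$, we use
\begin{align}
\xi_k=(z\xi_{k+1}-b_{k+1})/M,\qquad m<k<j.
\label{eq:backward}
\end{align}
For $k=j-1$, this shows that both $\xi_{j-1}$ and $\xi_j$ are $O(1/\delta)$.
As~\eqref{eq:backward} contracts with a factor of at most $1/q$, the whole vector $(\xi_{m+1},\dots,\xi_j)$ has norm $O(1/\delta)$.

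Consider finally $\xi':=(\xi_1,\dots,\xi_m)$.
For $|z|\ge q^2$, the first $m$ rows give $\|\xi'\|\le1/(q^2-q)$.
For $|z|\le q^2$, \eqref{eq:backward} yields $|\xi_{m+1}|\le q^{-2D}|\xi_{j-1}|+O(1)=O(1)$.
Hence, $a_m\xi_m=z\xi_{m+1}-b_{m+1}=O(1)$, and the margin of the ramp~\eqref{eq:ramp} gives $\delta^2\|\xi'\|^2\le1+|a_m\xi_m|^2=O(1)$.
\end{proof}

\section{OBSERVERS AND GAIN SCHEDULING}
\label{sec:observer}

Below the speed limit, established estimators apply.
For time-invariant $f$ and $h$, time-discounted i-IOSS implies that full information estimation with a compatible cost is robustly globally asymptotically stable~\cite[Theorem~11]{KM23}.
With the exponential estimate~\eqref{eq:iioss}, the same holds for moving horizon estimation with a sufficiently long fixed horizon~\cite[Theorem~14]{KM23}.
The constants~\eqref{eq:constants} provide the required cost function explicitly.

For a bounded linear system~\eqref{eq:lin}, choose $N$ with $\Gamma\lambda^N<1/2$.
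By~\eqref{eq:iioss}, each free solution with $\|x(t_0+N)\|\ge\|x(t_0)\|/2$ produces an output of norm at least $\|x(t_0)\|/(4\Gamma)$ within these $N$ steps.
This is uniform detectability in the sense of~\cite{AM81}, under which the Kalman filter with unit noise covariances has bounded gains and is exponentially stable.

Scheduled gains, on which the classical frozen-time argument relies, can fail exponentially earlier.
This remains true if they may depend on a long stretch of past matrices.

\begin{prop}
\label{prop:scheduling}
For every $M>1$, there is $c>0$ such that the following holds for all sufficiently small $\delta>0$.
There are three pairs $(A(u);C)$, $u\in\{-1,0,1\}$, with $\|A(u)\|\le M$, margins at least $\delta$, and mutual distances at most $\exp(-c/\delta^2)$, for which no gain $K_t=K(u(t),\dots,u(t-k))$ with $k\le c/\delta^2$ renders the error system
\begin{align*}
\Delta(t+1)=\big(A(u(t))+K_tC\big)\Delta(t)
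\end{align*}
stable uniformly over all sequences $u$.
\end{prop}

\begin{proof}
Let $(A;C)$ be the ramp~\eqref{eq:ramp} of slope $2\delta$ and order $2j$, where $j:=\lfloor(M^2-1)/(16\delta^2)\rfloor$.
Then $\|A\|^2\le(M^2+1)/2$, and $G:=a_1\cdots a_{j-1}\ge\exp(c'/\delta^2)$ for some $c'>0$.
The matrices
\begin{align*}
A(u):=A+(2u/G)\,e_1e_j^\top
\end{align*}
have the stated norms, margins, and distances for small $c$ and $\delta$, and we may suppose $k<j$.

Consider inputs that, after $j-1$ initial zeros, consist of blocks $(\pm1,0,\dots,0)$ of length $j$.
The gains within a block depend only on its sign.
Hence, there are just two transition matrices $\Phi_\pm$ over a block.
Starting from $e_j$, the error lies in $\ker C$ before each of the $j$ steps, so that
\begin{align*}
\Phi_\pm e_j=a_j\cdots a_{2j-1}e_{2j}\pm2e_j
\end{align*}
regardless of the gains.
Thus, $(\Phi_+-\Phi_-)/2$ has the eigenvalue $2$.
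Its $N$-th power is an average of signed products of $N$ factors $\Phi_\pm$.
For every $N$, one of these products therefore has norm at least $2^N$.
\end{proof}

For small $\delta$, every sequence $u$ in Proposition~\ref{prop:scheduling} satisfies the conditions of Theorem~\ref{thm:main}.
The failure is hence due to the observer structure and not to a lack of detectability.

\section{CONCLUSIONS}
\label{sec:conclusions}

This work provides a frozen-time Hautus test for time-discounted i-IOSS together with its range of validity.
For systems whose trajectory differences follow matrices with margin at least $\delta\le1$ and growth bound $M$, the test is valid at all speeds below $\delta^2/(2M)$.
As a dimension-independent limit, this is asymptotically optimal for $M>1$, and its counterpart $\delta^2/2$ for bounded continuous-time linear systems is exact.
For fixed $M>1$, bounding the speed only on average reduces the limit to the order $\delta^4$, and scheduled observer gains can require exponentially slow variation.
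The optimal constants for a fixed dimension, for $M=1$, for $\ell>0$, and for the average speed are not determined here.

\end{document}
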